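\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{\bf The exact convergence rate of approximate Bayesian computation MCMC with Global-Local proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the Global-Local sampler of Cao, Wang and Zhou for approximate Bayesian computation (ABC), which mixes importance resampling with a local kernel. Their convergence theorem requires a geometric drift condition. The standard ABC Metropolis--Hastings kernel often violates this condition, because its acceptance probability vanishes in the tails. We first extend the theorem to drift conditions whose speed depends on the state and may vanish. For the random walk ABC kernel, we then determine the exact rate, including the leading constant. Under two conditions on acceptance probabilities, the sampler is geometrically ergodic if and only if its probability $A(z)$ of moving is essentially bounded away from zero. If it is not, and the distribution function of $A$ is doubling, the total variation error from every starting point is asymptotic to $2\int(1-A)^n d\pi$. We verify all conditions for linear Gaussian models and identify the polynomial exponent. In one such model it is at least the sum of the exponents that limit the global and local kernels separately.
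\end{abstract}

\section{Introduction}

\textit{Approximate Bayesian computation} (ABC) allows inference in models that can be simulated but have no tractable likelihood (Pritchard et al., 1999). Marjoram et al.\ (2003) embedded it in a Metropolis--Hastings algorithm, here called ABC-MH. Local proposals cross between modes slowly, while independent proposals work only where they resemble the posterior, so it is natural to use both. Samsonov et al.\ (2022) composed a local kernel with \textit{iterated sampling importance resampling} (i-SIR; Tjelmeland, 2004) and proved $V$-geometric ergodicity without bounded weights. Cao et al.\ (2024) proposed a random mixture of the two moves for ABC. Their Theorem 1 asserts $V$-geometric ergodicity when the local kernel has a geometric drift and the weights have finite variance and are bounded on the level sets of $V$.

However, Lee and {\L}atuszy\'nski (2014) showed that ABC-MH with local proposals typically fails to be geometrically ergodic. We will see that, even in a linear Gaussian model, the hypotheses of Cao et al.\ can hold for this kernel only if the weights are bounded. In that case i-SIR is uniformly ergodic by itself (Andrieu et al., 2018). The case in which the local move has to repair a poor global proposal is left open.

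The closest results that we know for this case treat one kernel at a time. Andrieu and Vihola (2015) and Andrieu et al.\ (2022) gave subgeometric upper bounds for pseudo-marginal kernels, the latter including ABC. Smith and Tierney (1996) computed the transition probabilities of the independence sampler, and Daeijavad and Asoodeh (2026) bounded its error for unbounded weights. Bertholom et al.\ (2026) found the exact rate of i-SIR for bounded weights. Roberts and Tweedie (1996) and Brown and Jones (2025) derived obstructions and lower bounds from rejection probabilities.

In this paper, we improve the theorem of Cao et al.\ in two steps. Theorem~\ref{th1} replaces the constant drift rate by a function $u(z)\ge0$ and bounds the error through the combined speed of the two moves. Their conclusion is the case of constant $u$, subject to two necessary corrections. Theorem~\ref{th2}, our main result, treats random walk ABC-MH with a general ABC kernel. Under the conditions stated there, it gives
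\begin{equation}\label{main}
\|K^n(z,\cdot)-\pi\|_{TV}\sim 2\int\exp\Big[-n\Big\{\frac{\gamma N}{w}+(1-\gamma)A_l\Big\}\Big]d\pi
\end{equation}
for every starting point $z$. Here $\gamma$ is the global frequency, $N$ the batch size, $w$ the normalized weight and $A_l$ the local acceptance probability. To our knowledge, no asymptotic equivalent was previously available for the error of a Global-Local sampler in the subgeometric regime.

Several tools come from earlier work. Theorem~\ref{th1} is in the spirit of the subgeometric drift conditions of Douc et al.\ (2004), and its proof uses a shifted Lyapunov function as in Hairer and Mattingly (2011). Deligiannidis and Lee (2018) separated holding times from accepted moves in order to study asymptotic variances. We also use weak Poincar\'e inequalities (R\"ockner and Wang, 2001; Andrieu et al., 2022) and the level-set representation of the Metropolis kernel (Rudolf and Ullrich, 2013).

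Section~\ref{sec:alg} describes the sampler, and Section~\ref{sec:prop} states the results. Section~\ref{sec:toy} applies them to Gaussian models, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The ABC-MCMC sampler with global and local moves}\label{sec:alg}

Let $y$ be the data, $\pi_0$ a prior density on $\mathbb R^p$, $P_\theta$ the simulator and $K_\varepsilon\ge0$ the ABC kernel. For a parameter-data pair $z=(\theta,x)$, put
\[
\mu(dz)=d\theta\,P_\theta(dx),\qquad \rho(z)=\pi_0(\theta)K_\varepsilon(x,y),\qquad Z=\mu(\rho)\in(0,\infty).
\]
The ABC posterior is $\pi=\rho\mu/Z$. The state space $\bS$ consists of the $z$ such that $\rho(z)>0$ and $\theta$ lies in the support of the marginal posterior. Given a global kernel $P_N$ and a $\pi$-invariant local kernel $Q$ on $\bS$, the sampler has kernel
\[
K=\gamma P_N+(1-\gamma)Q.
\]

\subsection{The global move}

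Let $q$ be a density that is positive wherever $\pi_0$ is. Put $\lambda=q\mu$ and $w=d\pi/d\lambda=\rho/(Zq)$. An i-SIR step draws $N\ge1$ candidates from $\lambda$. It then selects one of them or the current state, with probability proportional to $w$. Let $S_j$ be the sum of the weights of $j$ independent draws from $\lambda$, so that $\E S_j=j$. By exchangeability,
\[
P_N(z,dz')=\{1-a(z)\}\delta_z(dz')+J_g(z,dz'),\qquad J_g(z,dz')=g\{w(z)+w(z')\}\pi(dz'),
\]
where $g(t)=N\E[1/(t+S_{N-1})]$ and $a(z)=\E[S_N/\{w(z)+S_N\}]$. The function $g$ is decreasing. With $c_0=\E[S_1/(1+S_1)]>0$,
\begin{equation}\label{ga}
\frac{N}{t+N-1}\le g(t)\le\frac Nt,\qquad \frac{c_0}{1+w}\le a\le\frac{N}{N+w},\qquad wa\to N\ \text{ as }w\to\infty .
\end{equation}
These follow from Jensen's inequality, from $w+S_1\le(1+w)(1+S_1)$, and from dominated convergence.

\subsection{The local move}

Theorem~\ref{th1} allows any $\pi$-invariant $Q$. In Theorem~\ref{th2}, $Q$ is the random walk ABC-MH kernel. It draws $\theta'-\theta$ from a symmetric, bounded, uniformly continuous density $k$, simulates $x'\sim P_{\theta'}$, and accepts with probability $\min\{1,\rho(z')/\rho(z)\}$. Its accepted part is
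\[
J_l(z,dz')=k(\theta'-\theta)\min\{1,\rho(z')/\rho(z)\}\,\mu(dz').
\]
We need three acceptance probabilities:
\begin{gather*}
A_l(z)=J_l(z,\bS),\qquad A_\downarrow(z)=J_l(z,\{\rho\le\rho(z)\}),\\
A_0(z)=\int\min\{1,\rho(\theta,x')/\rho(z)\}P_\theta(dx').
\end{gather*}
Thus $A_\downarrow$ counts the accepted downhill moves, and $A_0$ is the acceptance probability when the data are simulated again at the same $\theta$.

\section{Properties}\label{sec:prop}

\noindent\textbf{Notations:} We write $\|\xi-\xi'\|_V=\sup_{|f|\le V}|\xi(f)-\xi'(f)|$. The case $V\equiv1$ is $\|\cdot\|_{TV}$, which takes values in $[0,2]$. The letters $c$ and $C$ denote positive finite constants that may change from line to line. They may depend on the model, $\gamma$ and $N$. Throughout, $\xi\le M\pi$ means that $\xi$ is a probability measure with density at most $M$ with respect to $\pi$.

\begin{definition}
The kernel $K$ is geometrically ergodic if, for some $r<1$ and $\pi$-almost every $z$, $\|K^n(z,\cdot)-\pi\|_{TV}=O(r^n)$. A function $m:(0,\infty)\to(0,1]$ is doubling if $m(2s)\le Cm(s)$ for all $s>0$.
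\end{definition}

We begin with an elementary lower bound, against which the upper bounds can be measured.

\begin{proposition}\label{pr1}
Let $T$ be a $\pi$-invariant kernel with $T(z,\{z\})\ge1-A(z)$ for all $z$. If $\xi\le M\pi$ and $\xi(A\le s)=0$, then $\|\xi T^n-\pi\|_{TV}\ge(1-Mns)\,\pi(A\le s)$.
\end{proposition}

\subsection{A drift condition with variable speed}

\begin{assumption}\label{asA}
There are measurable $V:\bS\to[1,\infty)$ and $u:\bS\to[0,1]$, and $b,L<\infty$, such that
\begin{enumerate}[(i)]
\item $QV\le(1-u)V+b\,\I\{w\le L\}$;
\item $\pi(V)<\infty$ and $\sup_zJ_gV(z)<\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th1}
Let $Q$ be $\pi$-invariant, $\gamma\in(0,1]$ and $N\ge1$. Under Assumption~\ref{asA}, put $A_u=\gamma a+(1-\gamma)u$.
\begin{enumerate}[(i)]
\item For all $\xi\le M\pi$, $n\ge1$ and $s>0$,
\begin{equation}\label{upper}
\|\xi K^n-\pi\|_{TV}\le CM\{e^{-cns}+\pi(A_u\le s)\}.
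\end{equation}
\item If $s_0=\inf A_u>0$, then $\|K^n(z,\cdot)-\pi\|_V\le CV(z)(1-cs_0)^n$ for all $z\in\bS$ and $n\ge0$.
\end{enumerate}
\end{theorem}

Cao et al.\ assume that $QV\le\zeta V+b\,\I\{V\le r\}$ with $\zeta<1$, and that $w$ is bounded on $\{V\le r\}$. This gives Assumption~\ref{asA}(i) with $u=1-\zeta$, and also $\pi(V)<\infty$. Part (ii) then yields their $V$-geometric ergodicity, with no condition on the variance of the weights.

Two corrections to their statement are needed. First, $\gamma=1$ must be excluded when $w$ is essentially unbounded, because i-SIR is then not geometrically ergodic (Andrieu et al., 2018). Second, some control of $J_gV$ is required. Our condition holds whenever $\lambda(V\I_\bS)<\infty$, since $J_gV\le N\lambda(V\I_\bS)$.

To see that the second condition cannot simply be dropped, take $K_\varepsilon\equiv1$ and $Q(z,\cdot)=\pi$. On $\theta\in[j,j+1)$, $j\ge1$, let $\pi_0=2^{-j}$ and $q=1/\{j(j+1)\}$, and let $V=(3/2)^j$ for even $j$ and $V=1$ for odd $j$. Then $w$ is bounded and their hypotheses hold. For even $j$ and $\theta\in[j+1,j+2)$, we have $V=1$ but $P_NV\ge\frac12(3/2)^j\{j(j+1)\}^{-N}$. Hence the asserted bound fails at $n=1$.

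Variable speed is what ABC-MH needs. Let $K_\varepsilon$ be an indicator, let $h(\theta)=\int K_\varepsilon(x,y)P_\theta(dx)$ be positive, and take $V=1/h$. Then $J_lV\le1$, so $QV\le(1-A_l+h)V$. Moreover, $\pi(V)\le1/Z$ and $\lambda(V\I_\bS)\le1$. Assumption~\ref{asA} therefore holds with $u=A_l/2$ as soon as $h\le A_l/2$ outside a set on which $w$ is bounded. If $\pi(A_u\le s)=s^{\alpha+o(1)}$, then \eqref{upper} with $s=C\log n/n$ gives an error of at most $n^{-\alpha+o(1)}$. By Proposition~\ref{pr1}, this exponent cannot be improved.

\subsection{The exact rate}

We now take $Q$ to be the random walk ABC-MH kernel. The probability that the sampler moves, and its distribution function, are
\[
A=\gamma a+(1-\gamma)A_l,\qquad m(s)=\pi(A\le s).
\]
The hypotheses of Cao et al.\ force $\inf A>0$. Indeed, $QV\ge(1-A_l)V$ gives $A_l\ge1-\zeta$ outside $\{V\le r\}$, and $a$ is bounded below on that set. The following assumption allows $\inf A=0$ and involves no Lyapunov function.

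\begin{assumption}\label{asB}
\begin{enumerate}[(i)]
\item $A_0\le\eta(A_l)A_l$, where $\eta$ is bounded and $\eta(t)\to0$ as $t\to0$.
\item $\sup\{A_\downarrow(z):w(z)>L\}\to0$ as $L\to\infty$, with $\sup\emptyset=0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th2}
Let $\gamma\in(0,1)$ and $N\ge1$, and suppose that Assumption~\ref{asB} holds.
\begin{enumerate}[(i)]
\item The bound \eqref{upper} holds with $A$ in place of $A_u$. The kernel $K$ is geometrically ergodic if and only if $\operatorname{ess\,inf}_\pi A>0$.
\item Suppose that $m$ is positive and doubling, and put $D_n=\int(1-A)^nd\pi$. Let $\xi=\delta_z$ for any $z\in\bS$, or let $\xi\le M\pi$ with $\xi(A\le s_0)=0$ for some $s_0>0$. Then
\begin{equation}\label{profile}
\big\|\xi K^n-\pi-\{D_n-(1-A)^n\}\pi\big\|_{TV}=o(D_n),
\end{equation}
and
\[
\|\xi K^n-\pi\|_{TV}\sim2D_n\sim2\int\exp\Big[-n\Big\{\frac{\gamma N}{w}+(1-\gamma)A_l\Big\}\Big]d\pi .
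\]
\end{enumerate}
\end{theorem}

Assumption~\ref{asB}(i) says that, where the local kernel is slow, changing the parameter is much more likely to succeed than simulating again. Part (ii) says that downhill moves are rarely accepted where the weight is large. It plays the role of the steep tail condition of Jarner and Hansen (2000). Neither part restricts the moments of $w$.

Equation \eqref{profile} also locates the error. To first order, a fraction $(1-A)^n$ of the posterior mass at each state is missing, and that mass is spread over the space in proportion to $\pi$. The leading term does not depend on the starting point. It depends on the hyper-parameters only through $\gamma N$ and $1-\gamma$, the mean numbers of global and local simulations per iteration.

\section{Toy examples}\label{sec:toy}

\subsection{Linear Gaussian models}

Let $\pi_0=\mathcal N(0,I_p)$, $P_\theta=\mathcal N(G\theta,\sigma^2I_d)$ with $G\ne0$, and $y=0$. Take $K_\varepsilon(x,y)=e^{-|x|^2/(2\varepsilon^2)}$, $k=\mathcal N(0,\tau^2I_p)$ and $q=\mathcal N(0,\Sigma_q)$. This class includes the one-dimensional toy model of Cao et al. The weights are bounded exactly when $\Sigma_q-I_p$ is positive semidefinite. Define
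\begin{gather*}
\Phi(z)=\frac{|\theta|^2}2+\frac{|x|^2}{2\varepsilon^2},\qquad \Psi(z)=\Phi(z)+\frac{|x-G\theta|^2}{2\sigma^2},\qquad
\Lambda_g(z)=\Big\{\frac{\theta^\top\Sigma_q^{-1}\theta}2-\Phi(z)\Big\}_+,\\
H_z(z')=\{\Phi(z')-\Phi(z)\}_++\frac{|\theta'-\theta|^2}{2\tau^2}+\frac{|x'-G\theta'|^2}{2\sigma^2},\qquad \Lambda_l(z)=\min_{z'}H_z(z').
\end{gather*}
Put $\Lambda=\min(\Lambda_g,\Lambda_l)$. Let $\alpha$, $\alpha_g$ and $\alpha_l$ be the infima over $z\neq0$ of $\Psi/\Lambda$, $\Psi/\Lambda_g$ and $\Psi/\Lambda_l$.

\begin{proposition}\label{pr2}
Assumption~\ref{asB} holds in every such model. Suppose that the weights are unbounded and $\gamma\in(0,1)$. Then $1<\alpha<\infty$, $m$ is positive and doubling, and for every $z$,
\[
\|K^n(z,\cdot)-\pi\|_{TV}\sim2D_n=n^{-\alpha+o(1)}.
\]
Moreover, $\pi(a\le s)=s^{\alpha_g+o(1)}$ and $\pi(A_l\le s)=s^{\alpha_l+o(1)}$ as $s\to0$.
\end{proposition}

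In particular, when the weights are unbounded, no function $V$ satisfies the hypotheses of Cao et al.

\subsection{A mixture that is faster than both components}

By Proposition~\ref{pr1}, from any bounded and compactly supported initial density, the errors of $P_N$ and $Q$ are at least $n^{-\alpha_g-o(1)}$ and $n^{-\alpha_l-o(1)}$. Clearly $\alpha\ge\max(\alpha_g,\alpha_l)$, and the inequality can be strict.

Take $p=2$, $d=1$, $G\theta=\theta_2$ and $\Sigma_q=\operatorname{diag}(\kappa^2,1)$ with $0<\kappa<1$. Then $\alpha_g=\kappa^2/(1-\kappa^2)$ and $\theta_1^2/2\ge\alpha_g\Lambda_g(z)$. Put $z^0=(0,\theta_2,x)$. Restricting the minimum that defines $\Lambda_l(z)$ to $\theta_1'=\theta_1$ gives $\Lambda_l(z)\le\Lambda_l(z^0)$. Hence
\[
\Psi(z)=\theta_1^2/2+\Psi(z^0)\ge\alpha_g\Lambda_g(z)+\alpha_l\Lambda_l(z),
\]
so that $\alpha\ge\alpha_g+\alpha_l$. The two kernels are slow in different directions, and the mixture is slow only where both are.

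\section{Conclusion}\label{sec:conc}

We have extended the convergence theorem for Global-Local ABC-MCMC to local kernels that slow down in the tails, and determined the leading term of the error for random walk ABC-MH. Several questions remain. The exact formula is proved under a doubling condition; without it we have only the bounds \eqref{upper} and Proposition~\ref{pr1}. Theorem~\ref{th2} uses the symmetry of $k$, so it does not cover Langevin proposals. Finally, like the theorem that they extend, our results concern fixed proposals and hyper-parameters.

\appendix
\section{Proofs of Proposition~\ref{pr1} and Theorem~\ref{th1}}

\begin{proof}[Proof of Proposition~\ref{pr1}]
Let $E=\{A\le s\}$. By invariance, $\xi T^t\le M\pi$ and
\[
\int_{E^c}T(z,E)\pi(dz)=\int_ET(z,E^c)\pi(dz)\le s\pi(E).
\]
So $\xi T^{t+1}(E)\le\xi T^t(E)+Ms\pi(E)$. Sum over $t<n$ and use $\xi(E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
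Enlarge $L$ so that $\cC=\{w\le L\}$ has $\pi(\cC)\ge3/4$. Put $e(z)=g\{w(z)+L\}$ and define the nonnegative kernel
\[
R(z,dz')=(1-\gamma)Q(z,dz')+\gamma\{1-a(z)\}\delta_z(dz')+\gamma\big|g\{w(z)+w(z')\}-e(z)\big|\pi(dz').
\]
If $\pi(f)=0$, subtracting $\gamma e(z)\pi$ from $K(z,\cdot)$ does not change $Kf$. Hence $|Kf|\le R|f|$. Since $\pi(Kf)=0$ as well, $|K^nf|\le R^n|f|$.

The expression inside the absolute value is nonnegative for $z'\in\cC$, and its absolute value is at most $e(z)$ otherwise. Therefore
\begin{equation}\label{R}
R1\le1-\gamma e\{\pi(\cC)-\pi(\cC^c)\}\le1-\gamma e/2,\qquad R(z,\cdot)\le K(z,\cdot)+\gamma e(z)\pi .
\end{equation}
By \eqref{ga}, $e\ge c/(1+w)$ and $J_gV\le N\pi(V)/w$. As $J_gV$ is bounded, both $J_gV$ and $\I_\cC$ are at most $Ce$. Thus $RV\le(1-A_u)V+b'e$ for some $b'<\infty$. Put $B=2b'/\gamma$, $U=V+B$ and $c_1=1/(1+B)$. Since $V\ge c_1U$,
\begin{equation}\label{RU}
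RU\le U-A_uV\le(1-c_1A_u)U .
\end{equation}
If $|f|\le V$, then $|f-\pi(f)|\le\{1+\pi(V)\}U$, and iterating \eqref{RU} proves (ii).

For (i), let $(X_t)$ be the killed chain with kernel $R$ and initial law $\xi$. Then $\|\xi K^n-\pi\|_{TV}\le2\xi R^n1$. By \eqref{RU}, the process $U(X_n)\exp\{c_1\sum_{t<n}A_u(X_t)\}$, set to zero after killing, is a supermartingale. So the probability of surviving to time $n$ with $\sum_{t<n}A_u(X_t)\ge ns/2$ is at most $M\pi(U)e^{-c_1ns/2}$.

On the other surviving paths, at least half of $X_0,\dots,X_{n-1}$ lie in $\{A_u\le s\}$. The first inequality in \eqref{R} gives $\sum_t\xi R^t(\gamma e)\le2$. The second gives, by induction,
\[
\xi R^t\le\Big\{M+\sum_{j<t}\xi R^j(\gamma e)\Big\}\pi\le(M+2)\pi .
\]
By Markov's inequality, these paths have probability at most $2(M+2)\pi(A_u\le s)$. Since $M\ge1$, (i) follows.
\end{proof}

\section{Proof of Theorem~\ref{th2}}

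All functions in this section are bounded and real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and put $\|f\|_A^2=\pi(Af^2)$ and $\bar\gamma=1-\gamma$. With $J=\gamma J_g+\bar\gamma J_l$, we have $K=(1-A)I+J$, and both $\pi(dz)J_g(z,dz')$ and $\pi(dz)J_l(z,dz')$ are symmetric. The Dirichlet form is
\[
\cE(f)=\langle f,(I-K)f\rangle=\frac12\iint\{f(z)-f(z')\}^2\pi(dz)J(z,dz')\le2\|f\|_A^2 .
\]
It splits as $\gamma\cE_g+\bar\gamma\cE_l$. Since $A>0$, $m(s)\to0$ as $s\to0$. By \eqref{ga}, $w\to\infty$ as $A\to0$.

\begin{lemma}\label{l1}
There is a function $\delta$ with $\delta(s)\to0$ as $s\to0$ such that, for small $s$ and every $f$ vanishing on $\{A>s\}$, $|\langle f,J\tilde f\rangle|\le\delta(s)\|f\|_A\|\tilde f\|_A$ for all $\tilde f$.
\end{lemma}

\begin{proof}
For $t>0$, put $f^{(t)}(\theta)=\int f(\theta,x)\I\{\rho(\theta,x)>t\}P_\theta(dx)$. Since $\min(\rho,\rho')=\int_0^\infty\I\{\rho>t\}\I\{\rho'>t\}dt$,
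\[
\langle f,J_l\tilde f\rangle=\frac1Z\int_0^\infty\!\!\iint k(\theta'-\theta)f^{(t)}(\theta)\tilde f^{(t)}(\theta')\,d\theta\,d\theta'\,dt .
\]
By the same identity and $2f(\theta,x)f(\theta,x')\le f(\theta,x)^2+f(\theta,x')^2$, we have $Z^{-1}\iint f^{(t)}(\theta)^2d\theta\,dt\le\pi(A_0f^2)$. Convolution with $k$ is a contraction of $L^2(d\theta)$, so
\[
|\langle f,J_l\tilde f\rangle|^2\le\pi(A_0f^2)\,\pi(A_0\tilde f^2).
\]
Now $\bar\gamma A_0\le\eta(A_l)A$, and $A_l\le s/\bar\gamma$ where $f\ne0$. Assumption~\ref{asB}(i) gives the required bound for $\bar\gamma J_l$.

For $J_g$, take $s$ so small that $A\le s$ implies $w\ge1$. For such $z$ and all $z'$, writing $w=w(z)$ and $w'=w(z')$, \eqref{ga} gives
\[
\frac{g(w+w')^2}{a(z)a(z')}\le C\,\frac{(1+w)(1+w')}{(w+w')^2}\le C .
\]
By Cauchy--Schwarz, $|\langle f,J_g\tilde f\rangle|^2\le Cm(s)\,\pi(af^2)\,\pi(a\tilde f^2)$.
\end{proof}

\begin{lemma}\label{l2}
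There is a set $\cC$ with $\pi(\cC)>0$ such that $\|f-\pi_\cC(f)\|_A^2\le C\cE(f)$ for all $f$, where $\pi_\cC=\pi(\cdot\mid\cC)$.
\end{lemma}

\begin{proof}
Fix $s$ with $6\delta(s)^2\le1/4$, and put $S=\{A\le s\}$. By Assumption~\ref{asB}(ii), choose $\cC=\{w\le L\}$ of positive measure such that $A_\downarrow\le s/12$ outside $\cC$. We may assume $\pi_\cC(f)=0$. Restricting $z'$ to $\cC$ in $\cE_g$ gives $\cE_g(f)\ge\frac12\pi(\cC)\,\pi\{g(w+L)f^2\}$. So, by \eqref{ga},
\begin{equation}\label{e1}
\pi(af^2)+\pi(\I_\cC f^2)\le C\cE(f).
\end{equation}

Next, $\|f\I_S\|_A^2=\langle f\I_S,(I-K)f\rangle+\langle f\I_S,Jf\rangle$. Apply Cauchy--Schwarz for $\cE$ to the first term and Lemma~\ref{l1} to the second. This gives $\|f\I_S\|_A\le\{2\cE(f)\}^{1/2}+\delta(s)\|f\|_A$, and hence
\begin{equation}\label{e2}
\|f\I_S\|_A^2\le4\cE(f)+2\delta(s)^2\|f\|_A^2 .
\end{equation}

Finally, by symmetry and the inequality $(t-t')^2\ge t^2/2-t'^2$,
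\[
\cE_l(f)\ge\iint_{\rho(z')>\rho(z)}\Big\{\frac{f(z)^2}2-f(z')^2\Big\}\pi(dz)J_l(z,dz')\ge\frac12\pi(A_lf^2)-\frac32\pi(A_\downarrow f^2).
\]
Therefore $\|f\|_A^2\le\gamma\pi(af^2)+2\cE(f)+3\bar\gamma\pi(A_\downarrow f^2)$. Insert the bound $\bar\gamma A_\downarrow\le A\I_S+A/12+\I_\cC$ and use \eqref{e1} and \eqref{e2}. We obtain $\|f\|_A^2\le C\cE(f)+\frac12\|f\|_A^2$.
\end{proof}

For $|f|\le1$, put $f_n=K^nf-\pi(f)$, and let $v_n=\sup_{|f|\le1}\|f_n\|^2$. The sequence $v_n$ is nonincreasing and $v_0\le1$. Self-adjointness gives, for $n_1+n_2=n$ and any bounded $F$,
\begin{equation}\label{split}
\pi(Ff_n)=\langle K^{n_1}F-\pi(F),f_{n_2}\rangle,\qquad\text{so}\qquad|\pi(Ff_n)|\le|F|_\infty\,v_{\lfloor n/2\rfloor}.
\end{equation}
Decomposing at the first move gives
\begin{equation}\label{first}
f_n=(1-A)^nf_0+\sum_{j=0}^{n-1}(1-A)^{n-1-j}Jf_j .
\end{equation}

\begin{lemma}\label{l3}
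For $|f|\le1$, $i,j\ge0$ and $s\in(0,1]$,
\[
\gamma\sum_{t\ge i}\cE(f_t)\le v_i,\qquad v_{i+j}\le e^{-cjs}v_i+4m(s).
\]
If $m$ is positive and doubling, then $v_n\le Cm_n$, where $m_n=m(1/n)$.
\end{lemma}

\begin{proof}
The operator $P_N$ is positive, because $\langle f,J_gf\rangle=N\int_0^\infty\E[e^{-tS_{N-1}}]\,\pi(fe^{-tw})^2dt\ge0$. So the spectrum of $K$ lies in $[\gamma-1,1]$, and
\[
\|f_t\|^2-\|f_{t+1}\|^2\ge\gamma\cE(f_t).
\]
This proves the first inequality. Since $|f_t-\pi_\cC(f_t)|\le2$, Lemma~\ref{l2} gives
\[
\|f_t\|^2\le\|f_t-\pi_\cC(f_t)\|^2\le C\cE(f_t)/s+4m(s).
\]
Hence $\|f_{t+1}\|^2-4m(s)\le(1-cs)\{\|f_t\|^2-4m(s)\}$, with $c\le1$. Iterating proves the second inequality.

In particular, $v_{2n}\le e^{-cB}v_n+4m(B/n)$ for $n\ge B$. Under doubling, a large fixed $B$ gives $v_{2n}/m_{2n}\le\frac12v_n/m_n+C$. So $v_n/m_n$ is bounded along powers of two, and by monotonicity and doubling it is bounded for all $n$.
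\end{proof}

Under doubling we also have, for each fixed $\beta>0$ and all $n\ge2$,
\begin{equation}\label{dbl}
m_n\ge cn^{-C},\qquad D_n\ge m_n/4,\qquad\pi(e^{-\beta nA})\le C_\beta m_n .
\end{equation}
The last bound follows by summing over the sets $\{2^j<nA\le2^{j+1}\}$.

\begin{lemma}\label{l4}
If $m$ is positive and doubling, then $\sup_{|f|\le1}\|f_n-(1-A)^nf_0\|^2=o(m_n)$.
\end{lemma}

\begin{proof}
Fix $T\ge1$ and $\beta\in(0,1/2)$. Put $S=\{A\le T/n\}$, $i=\lceil\beta n\rceil$ and $b_j=\pi_\cC(f_j)$. By \eqref{split} and Lemma~\ref{l3}, $|b_j|\le Cm_j$ for $j\ge1$. Constants written as $C$ do not depend on $T$, $\beta$ or $f$.

\emph{Outside $S$.} By the spectral theorem, $\cE(f_j)$ is nonincreasing in $j$. So Lemma~\ref{l3} gives $\cE(f_n)\le Cv_{\lfloor n/2\rfloor}/n\le Cm_n/n$. By Lemma~\ref{l2},
\[
\|f_n\I_{S^c}\|^2\le\frac{2n}T\|f_n-b_n\|_A^2+2b_n^2\le\frac{Cm_n}T+Cm_n^2 .
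\]
Also, $\|(1-A)^nf_0\I_{S^c}\|^2\le4e^{-T}D_n\le Ce^{-T}m_n$.

\emph{On $S$.} We split the sum in \eqref{first} into three parts. Since $|Jf_j|\le2A$, the terms with $j<i$ contribute at most $2Ti/n$ pointwise. For $j\ge i$, write $Jf_j=b_jA+J(f_j-b_j)$. The terms $b_jA$ contribute at most $\max_{j\ge i}|b_j|\le Cm_i$ pointwise, and this tends to zero.

Let $r_n$ be the remaining part. By Cauchy--Schwarz and $\sum_{t\ge0}(1-A)^{2t}\le1/A$,
\[
r_n^2\le\frac1A\sum_{j=i}^{n-1}\{J(f_j-b_j)\}^2 .
\]
Lemma~\ref{l1}, applied to the bounded function $\I_S(J\tilde f)/A$, gives $\pi\{\I_S(J\tilde f)^2/A\}\le\delta(T/n)^2\|\tilde f\|_A^2$. Therefore, by Lemmas~\ref{l2} and~\ref{l3},
\[
\|r_n\I_S\|^2\le C\delta(T/n)^2\sum_{j\ge i}\cE(f_j)\le C\delta(T/n)^2m_i=o(m_n).
\]

Doubling gives $\pi(S)\le C_Tm_n$. Collecting the bounds,
\[
\limsup_{n\to\infty}\ \sup_{|f|\le1}\frac{\|f_n-(1-A)^nf_0\|^2}{m_n}\le\frac CT+4T^2C_T\beta^2 .
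\]
Let $\beta\to0$ and then $T\to\infty$.
\end{proof}

\begin{lemma}\label{l5}
For each $z\in\bS$, $J(z,\cdot)=A(z)F_z\pi$, where $F_z$ is a bounded probability density and $\sup_{\{A\le s\}}F_z\to0$ as $s\to0$.
\end{lemma}

\begin{proof}
We have
\[
A(z)F_z(z')=\gamma g\{w(z)+w(z')\}+\bar\gamma Z\,\frac{k(\theta'-\theta)}{\max\{\rho(z),\rho(z')\}},
\]
which is bounded in $z'$. The first term tends to zero as $A(z')\to0$.

Suppose that the last fraction is at least $t>0$. Then $k(\theta'-\theta)\ge t\rho(z)$ and $\rho(z')\le|k|_\infty/t$. By symmetry and uniform continuity, $k(\theta''-\theta')\ge t\rho(z)/2$ for all $\theta''$ in a ball $\mathcal B$ around $\theta$ that does not depend on $z'$. Thus
\[
A_l(z')\ge\frac{t\rho(z)}2\int_{\theta''\in\mathcal B}\min\{1,t\rho(z'')/|k|_\infty\}\,\mu(dz'').
\]
The right side is independent of $z'$, and it is positive because $\theta$ lies in the support of the marginal posterior. So the fraction is less than $t$ once $A(z')$ is small enough.
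\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Lemma~\ref{l5}, equation \eqref{first} at the point $z$ reads
\begin{equation}\label{point}
f_n(z)=\{1-A(z)\}^nf_0(z)+\sum_{j=0}^{n-1}A(z)\{1-A(z)\}^j\,\pi(F_zf_{n-1-j}).
\end{equation}

(i) The bound follows from \eqref{split} and $v_j\le e^{-cjs}+4m(s)$; it is trivial for $s>1$. If $\operatorname{ess\,inf}A>0$, then $v_n$ decays geometrically, and \eqref{split} and \eqref{point} give geometric ergodicity. For the converse, we use Theorem 5.1 of Roberts and Tweedie (1996): a $\pi$-irreducible kernel whose invariant law is not a point mass, and whose holding probability has essential supremum one, is not geometrically ergodic. Here $K$ is $\pi$-irreducible because $g>0$.

(ii) All error terms below are uniform over $|f|\le1$. Let $F$ be a bounded probability density with $\sup_{\{A\le s\}}F\to0$ as $s\to0$. Take $n_1=\lfloor n/2\rfloor$ in \eqref{split} and apply Lemma~\ref{l4} to both factors. Each factor has norm $O(m_n^{1/2})$, so
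\[
\pi(Ff_n)=\pi\{(1-A)^n(F-1)f_0\}+o(m_n).
\]
For every $s\in(0,1)$, $\pi\{(1-A)^nF\}\le D_n\sup_{\{A\le s\}}F+(1-s)^n$. By \eqref{dbl}, this term is $o(m_n)$. Hence
\begin{equation}\label{F}
\pi(Ff_n)=\Delta_n(f)+o(m_n),\qquad\Delta_n(f)=\pi\big[\{D_n-(1-A)^n\}f\big].
\end{equation}
This proves \eqref{profile} for initial laws with a density.

For $\xi=\delta_z$, we use \eqref{point}. By \eqref{dbl}, $|\Delta_{n-1}(f)-\Delta_n(f)|\le2\pi\{A(1-A)^{n-1}\}\le Cm_n/n$. So, for each fixed $j$, \eqref{F} gives $\pi(F_zf_{n-1-j})=\Delta_n(f)+o(m_n)$. These quantities are $O(m_n)$ uniformly in $j\le n/2$. The terms with $j>n/2$, and the first term of \eqref{point}, are exponentially small. The weights $A(z)\{1-A(z)\}^j$, $j\ge0$, sum to one, so dominated convergence gives \eqref{profile}.

Since $D_n-(1-A)^n$ has mean zero,
\[
\sup_{|f|\le1}|\Delta_n(f)|=2D_n\,\pi\big[\{1-(1-A)^n/D_n\}_+\big]\sim2D_n ,
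\]
because $(1-A)^n/D_n\to0$ pointwise by \eqref{dbl}.

It remains to compare the two integrals. Put $\tilde A=\gamma N/w+\bar\gamma A_l$ and fix $\beta>0$. Both $\tilde A$ and $-\log(1-A)$ are at least $A$. By \eqref{ga}, both are at most $(1+\beta)A$ on $\{A\le s\}$ when $s$ is small. On that set,
\[
|e^{-n\tilde A}-(1-A)^n|\le\beta nAe^{-nA}\le\beta e^{-nA/2},
\]
and elsewhere the difference is at most $e^{-ns}$. As $\beta$ is arbitrary, \eqref{dbl} gives $\pi(e^{-n\tilde A})\sim D_n$.
\end{proof}

\section{Proof of Proposition~\ref{pr2}}

Write $|z|_*=\Phi(z)^{1/2}$, which is a Euclidean norm on $\mathbb R^{p+d}$, and put $r=|z|_*$. A proposal $z'$ is accepted with probability $\min\{1,\exp(r^2-|z'|_*^2)\}$. The function $A_l$ is continuous and positive, so $A_l\to0$ forces $r\to\infty$.

\medskip\noindent\emph{Step 1: Assumption~\ref{asB}(i).}
We may assume $r\ge2$. Let $\nu$ have the $\mathcal N(0,\sigma^2I_d)$ density $\varphi$. Put $z_\nu=(\theta,G\theta+\nu)$ and $\psi(\nu)=\min\{1,\exp(r^2-|z_\nu|_*^2)\}$, so that $A_0=\E\psi(\nu)$. Choose $\delta_0>0$ such that $|(e_1,Ge_1+e_2)|_*\le1/2$ whenever $|e_1|,|e_2|\le\delta_0$.

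For such $e_1$ and $e_2$, consider the proposal with increment $-\theta/r+e_1$ and simulation noise $(1-1/r)\nu+e_2$. It equals
\[
z'=(1-1/r)z_\nu+(e_1,Ge_1+e_2).
\]
If $|z_\nu|_*\le r$, then $|z'|_*\le r$. Otherwise $|z'|_*\le|z_\nu|_*-1/2$, so $|z'|_*^2\le|z_\nu|_*^2-r/2$. In both cases, $z'$ is accepted with probability at least $\psi_+(\nu)=\min\{1,e^{r/2}\psi(\nu)\}$.

Since $|\theta|/r\le\sqrt2$, these increments have probability at least $c$. For each $e_2$, change variables from the noise to $\nu$; the Jacobian is at least $2^{-d}$. Then average over $|e_2|\le\delta_0$. By the symmetry $e_2\mapsto-e_2$, the average of $\varphi\{(1-1/r)\nu+e_2\}$ is at least $c\varphi(\nu)$ times the average of $\cosh\{\nu^\top e_2/(2\sigma^2)\}$. Hence
\begin{equation}\label{gain}
A_l\ge c\,\E[(1+|\nu|^2)\psi_+(\nu)]\ge cA_0 .
\end{equation}

Fix $T>0$. If $\psi_+(\nu)=1$ for some $|\nu|\le T$, then all the proposals above for that $\nu$ are accepted, and $A_l\ge c_T>0$. So if $A_l<c_T$, then $\psi_+=e^{r/2}\psi$ on $\{|\nu|\le T\}$, and \eqref{gain} gives $A_l\ge c\min(T^2,e^{r/2})A_0$. Since $T$ is arbitrary, $A_0/A_l\to0$ as $A_l\to0$.

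\medskip\noindent\emph{Step 2: Assumption~\ref{asB}(ii).}
The proposal $z'$ is Gaussian with a fixed nonsingular covariance. The density of $|z'|_*$ is therefore bounded, uniformly in the mean. To see this, use orthonormal coordinates for $|\cdot|_*$, cover each sphere by $2(p+d)$ graphs of bounded slope over the coordinate hyperplanes, and dominate the density of $z'$ by a multiple of a product Gaussian density. Hence
\[
A_\downarrow\le C\int_r^\infty e^{r^2-t^2}dt\le C/r .
\]
Finally, $w\to\infty$ forces $r\to\infty$.

\medskip\noindent\emph{Step 3: the exponent.}
The functions $\Lambda_g$ and $\Lambda_l$ are continuous and homogeneous of degree two. The choice $z'=z$ gives $\Lambda_l\le\Psi-\Phi\le(1-c)\Psi$, so $\alpha>1$. If the weights are unbounded, there is a $\theta$ with $\theta^\top\Sigma_q^{-1}\theta>|\theta|^2$ and $G\theta\ne0$. At $z=(\theta,0)$, both $\Lambda_g$ and $\Lambda_l$ are positive, so $\alpha<\infty$.

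By \eqref{ga}, $ce^{-\Lambda_g}\le a\le Ce^{-\Lambda_g}$. Also, $A_l(z)$ is a constant multiple of $\int e^{-H_z(z')}dz'$. The function $H_z$ is strongly convex, uniformly in $z$. Its minimizer has norm at most $C|z|$, and $H_z$ is $C(1+|z|)$-Lipschitz within unit distance of that point. Consequently
\begin{equation}\label{size}
c(1+|z|)^{-p-d}e^{-\Lambda(z)}\le A(z)\le Ce^{-\Lambda(z)},
\end{equation}
and the same bounds hold for $A_l$ with $\Lambda_l$.

The density of $\pi$ is proportional to $e^{-\Psi}$. By \eqref{size}, the set $\{A\le s\}$ contains $\{\Lambda\ge\log(C/s)\}$. It is contained in $\{\Psi\ge\alpha\log(1/s)-C\log(2+|z|)\}$. By continuity and homogeneity, both sets have probability $s^{\alpha+o(1)}$, so $m(s)=s^{\alpha+o(1)}$. The same argument applies to $a$ and $A_l$.

\medskip\noindent\emph{Step 4: doubling.}
For $\omega\in[1,2]$, we have $H_{\omega z}(\omega z')=\omega^2H_z(z')$. Changing variables gives $A_l(\omega z)\le\omega^{p+d}e^{-(\omega^2-1)\Lambda_l(z)}A_l(z)$. Together with the bounds on $a$, this yields
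\[
A(\omega z)\le Ce^{-(\omega^2-1)\Lambda(z)}A(z).
\]
Let $t=\log(1/s)$ and $E=\{A\le2s,\ \Psi\le(\alpha+1)t\}$. For small $s$, Step 3 gives $\pi(E)\ge m(2s)/2$, and \eqref{size} gives $\Lambda\ge t/2$ on $E$. Take $\omega^2=1+B/t$, where $B$ is fixed and $2Ce^{-B/2}\le1$. Then $\omega E\subset\{A\le s\}$, so
\[
m(s)\ge\pi(\omega E)\ge e^{-B(\alpha+1)}\pi(E)\ge c\,m(2s).
\]
As $m$ is positive and nondecreasing, it is doubling. Theorem~\ref{th2} and \eqref{dbl} complete the proof. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., A. Lee, S. Power, and A. Q. Wang (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 3592--3618.

Andrieu, C., A. Lee, and M. Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 842--872.

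Andrieu, C. and M. Vihola (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.} 25, 1030--1077.

Bertholom, F., R. Douc, and F. Roueff (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Brown, A. and G. L. Jones (2025). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. \emph{Bernoulli} 31.

Cao, X., S. Wang, and Y. Zhou (2024). An adaptive approximate Bayesian computation MCMC with Global-Local proposals. arXiv:2412.15644.

Daeijavad, A. and S. Asoodeh (2026). Local and global contraction principles for MCMC mixing. arXiv:2606.03033.

Deligiannidis, G. and A. Lee (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.} 28, 2309--2334.

Douc, R., G. Fort, E. Moulines, and P. Soulier (2004). Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.} 14, 1353--1377.

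Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117.

Jarner, S. F. and E. Hansen (2000). Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85, 341--361.

Lee, A. and K. {\L}atuszy\'nski (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. \emph{Biometrika} 101, 655--671.

Marjoram, P., J. Molitor, V. Plagnol, and S. Tavar\'e (2003). Markov chain Monte Carlo without likelihoods. \emph{Proc. Natl. Acad. Sci. USA} 100, 15324--15328.

Pritchard, J. K., M. T. Seielstad, A. Perez-Lezaun, and M. W. Feldman (1999). Population growth of human Y chromosomes: a study of Y chromosome microsatellites. \emph{Mol. Biol. Evol.} 16, 1791--1798.

Roberts, G. O. and R. L. Tweedie (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 95--110.

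R\"ockner, M. and F.-Y. Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 564--603.

Rudolf, D. and M. Ullrich (2013). Positivity of hit-and-run and related algorithms. \emph{Electron. Commun. Probab.} 18, no.~49.

Samsonov, S., E. Lagutin, M. Gabri\'e, A. Durmus, A. Naumov, and E. Moulines (2022). Local-Global MCMC kernels: the best of both worlds. \emph{Advances in Neural Information Processing Systems} 35.

Smith, R. L. and L. Tierney (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.

Tjelmeland, H. (2004). Using all Metropolis--Hastings proposals to estimate mean values. Technical report, NTNU.

\endgroup
\end{document}
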